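# Stochastic Population Update Can Provably Help on Almost All MNK-Landscapes with Large Logarithmic Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic population update is known to accelerate multi-objective evolutionary algorithms (MOEAs) on problems with a hand-placed fitness valley. We show that it can also decide the outcome on typical instances of a standard random benchmark. We study SMS-EMOA with any fixed number of objectives and NSGA-II with two objectives, on MNK-landscapes with $n$ bits and quantized tables. The population is proportional to the standard bound on the number of non-dominated objective vectors.

On almost all instances with blocks of length $C\log n$, for a large constant $C$, the mutation-based algorithms with deterministic update stay within $\varepsilon n$ of the value of a random string for superpolynomial time. Much better solutions exist on these instances. The lower bound extends to overlapping blocks, crossover and random immigrants if incumbents win ties.

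In contrast, two stochastic updates approximate the whole Pareto front within $\varepsilon n$ in expected polynomial time, for every fixed $\varepsilon>0$. This holds on every instance with adjacent, block or overlapping-block neighborhoods of size $O(\log n)$. The first update is the unchanged rule of Bian et al., used with one-point crossover and random immigrants. The second lets offspring inherit exemption from removal, and needs only bit-wise mutation.

## 1 Introduction

A multi-objective optimization problem asks for good trade-offs between conflicting objectives. MOEAs such as NSGA-II [7] and SMS-EMOA [4] search for them by alternating between reproduction and population update. The usual update is deterministic: all parents and offspring compete, and the worst are deleted.

Bian, Zhou, Li and Qian [5] restricted this competition to a random subset, so that dominated solutions sometimes survive. They proved exponential speed-up factors on OneJumpZeroJump and bi-objective RealRoyalRoad, and suggested that the benefit may be more general. Experiments point the same way. Elitist MOEAs stagnate in different regions in different runs [16], and a non-elitist MOEA clearly outperforms NSGA-II and SMS-EMOA on random MNK-landscapes [18].

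The two problems in [5] contain a valley by design, and the proven speed-ups occur where the running time bounds remain superpolynomial. This leaves the motivating question open. Does the deterministic update lose anything substantial on *typical* instances, and can a stochastic update recover the loss in polynomial time?

We answer both parts positively for MNK-landscapes [1] with large blocks. Each objective is a sum of $n$ table entries in $[0,1]$, and each table depends on $k=r\ell$ bits that form $r$ consecutive blocks of length $\ell$. On a random instance, a random string has value about $n/2$, while some string exceeds $n/2$ by $\Omega(n)$ in all objectives at once. The deterministic update obtains an arbitrarily small fraction of this gain, whereas stochastic updates approximate the entire Pareto front. Table 1 gives the results and their conditions.

**Table 1.** Summary of the results. Throughout, $k\le n^{1/4}$, table entries are multiples of $1/q$, and the population size satisfies $\mu\ge 8(qn+1)^{m-1}$. The number $m$ of objectives is fixed, and $m=2$ for NSGA-II. "Stuck" means that, with probability $1-o(1)$, no objective exceeds $(1/2+\varepsilon)n$. "Mixed" means mutation, one-point crossover and random immigrants. The constant $\delta>0$ is sufficiently small.

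| Update | Reproduction | Instances | Start | Result |
|---|---|---|---|---|
| Deterministic | Mutation | Random, $r=1$ | Random | Stuck for $n^{\sqrt k}$ offspring [Thm 1, $\mu\le2^{\delta k}$] |
| Deterministic, incumbents win ties | Mutation or mixed | Random, constant $r$ | Random | Stuck for $n^{\delta k}$ generations [Thm 2, $\mu\le2^{\delta \ell}$] |
| Deterministic | Mutation or mixed | Random, any $r,\ell$ | Worst case | Stuck for $n^{\delta k}$ generations [Thm 3, $\mu\le2^{\delta k}$] |
| Uniform stochastic [5] | Mutation | Random, any $r,\ell$ | Worst case | Stuck for $n^{\delta k}$ generations [Thm 3, $\mu\le2^{\delta k}$] |
| Uniform stochastic [5] | Mixed | All | Any | $\varepsilon$-approximation in $\mu^4n^{m+4}2^{O(k/\varepsilon)}$ expected generations [Thm 4] |
| Inherited stochastic | Mutation | All | Any | $\varepsilon$-approximation in $\mu^22^{O((k+\log n)/\varepsilon^2)}$ expected generations [Thm 5] |

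The main difficulty lies in Theorems 1 and 2. The time allowed far exceeds the total size of the tables, so counting evaluations proves nothing. Moreover, a harmful change in one block can be accepted together with a helpful change elsewhere, and solutions can drift along the current front indefinitely. Our key observation is that the deterministic update permits only polynomially many offspring to dominate their parents, in expectation and over an infinite run. We show that this limits the algorithm to a tiny part of the tables.

Several works have followed [5]. Its analysis was extended to many objectives [25] and to NSGA-III [19], and was sharpened and combined with an archive [22]. An aging rule gives speed-ups that persist for many objectives [17]. These analyses all concern OneJumpZeroJump and its variants. Multi-objective Metropolis algorithms were analyzed on another constructed benchmark [27]. In single-objective optimization, non-elitism provably helps on landscapes with sparse deceptive regions [6] and on OneMax with randomly planted local optima [14].

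For NK-landscapes, Kauffman [15] observed that adaptive walks end near the mean fitness when epistasis is large. Adjacent NK-landscapes can be optimized by dynamic programming when the tables are given [24], so our lower bounds concern the update rule and not the hardness of the problem. To our knowledge, the results here are the first to separate deterministic from stochastic population update on random MNK-landscapes.

Section 2 gives the preliminaries. Section 3 proves the lower bounds, Section 4 proves the upper bounds, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Multi-objective Optimization

We maximize $f=(f_1,\dots,f_m):\{0,1\}^n\to[0,n]^m$. Inequalities between vectors are componentwise. A solution $x$ *weakly dominates* $y$ if $f(x)\ge f(y)$, and *dominates* $y$ if also $f(x)\ne f(y)$.

**Definition 1.** A population $P$ is an *$\varepsilon$-approximation* if, for every $x^*\in\{0,1\}^n$, some $x\in P$ satisfies $f_j(x)\ge f_j(x^*)-\varepsilon n$ for all $j$.

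For $v\in\mathbb R^m$, let
$$D_v(x)=\|(v-f(x))^+\|,$$
where $(\cdot)^+$ is the componentwise positive part and the norm is Euclidean. If $x$ weakly dominates $y$, then $D_v(x)\le D_v(y)$.

The numbers $m\ge2$ and $\varepsilon\in(0,1)$ are fixed, and $n$ is sufficiently large. We write $\log$ for the binary logarithm and $H$ for the binary entropy function.

### 2.2 MNK-Landscapes

**Definition 2.** Arrange the $n$ bit positions on a cycle and divide them into $n/\ell$ blocks of $\ell$ consecutive positions. The neighborhood $N_i$ consists of the block containing $i$ and the next $r-1$ blocks, so it has $k=r\ell$ positions. Given tables $g_{j,i}:\{0,1\}^{N_i}\to\{0,1/q,\dots,1\}$, let
$$f_j(x)=\sum_{i=1}^n g_{j,i}(x_{N_i}),\qquad j=1,\dots,m.$$
In a *random instance*, all table entries are independent and uniform.

The usual epistasis parameter is $K=k-1$. The case $\ell=1$ is the adjacent model, and $r=1$ is the block model [21]. These are two of the standard neighborhood structures [11]. Intermediate cases have tunable overlap, as in [20].

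Each position lies in $N_i$ for exactly $k$ consecutive indices $i$. A uniform entry has mean $1/2$ and variance in $[1/12,1/4]$.

A set of mutually non-dominated solutions has at most $A=(qn+1)^{m-1}$ different objective vectors. All objective vectors lie in a grid of $\Gamma=(qn+1)^m$ points. Our **standing assumptions** are
$$k\le n^{1/4},\qquad \mu\ge 8A,\qquad m=2\ \text{ for NSGA-II}.$$
They imply $n\le\mu$ and $\Gamma\le\mu^2/64$. The condition on $\mu$ is the analogue of those in [5]. The last condition is needed because NSGA-II can lose non-dominated vectors when $m\ge3$ [26].

### 2.3 SMS-EMOA and NSGA-II

Both algorithms keep a multiset $P$ of $\mu$ solutions, initialized uniformly at random unless stated otherwise. In a generation, SMS-EMOA creates one offspring from a uniformly chosen parent. NSGA-II creates one offspring from each member. We consider two ways to create an offspring from a parent $x$.

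- **Mutation.** Flip each bit of $x$ independently with probability $1/n$.
- **Mixed reproduction.** Choose one of three operators uniformly. The first is mutation. The second is one-point crossover, which draws a mate $y\in P$ and a cut $c\in\{0,\dots,n\}$ uniformly and returns $x_1\dots x_c\,y_{c+1}\dots y_n$. The third returns a uniformly random string, called an *immigrant* [10].

Mutation flips exactly a prescribed set of $i\ge0$ bits with probability at least $n^{-i}/4$.

Let $Q$ consist of $P$ and the offspring. The update chooses a *competition set* $Q'\subseteq Q$ and sorts it into non-dominated fronts $R_1,R_2,\dots$.

- SMS-EMOA deletes a member of the last front with the least hypervolume contribution to that front. The reference point is $(-1,\dots,-1)$.
- NSGA-II deletes the $\mu$ worst members of $Q'$. It prefers earlier fronts, and larger crowding distance within a front.

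Solutions outside $Q'$ are *exempt* and survive. The **deterministic update** uses $Q'=Q$.

Ties within a front may be broken by any rule, possibly randomized, that uses only the strings, ages and objective vectors in that front. We also allow the following convention, under which we say that **incumbents win ties**: an offspring in $Q'$ whose objective vector already occurs in $P\cap Q'$ is replaced by a copy of such a member. This mirrors the rejection of equal offspring in [9]. Only Theorem 2 requires it.

### 2.4 Stochastic Population Update

The **uniform stochastic update** is the rule of [5]. It takes $Q'$ to be a uniformly random subset of $Q$, of size $\lfloor(\mu+1)/2\rfloor$ for SMS-EMOA and $\lfloor3\mu/2\rfloor$ for NSGA-II.

The **inherited stochastic update** exempts a single marked solution, and lets the mark pass from parent to offspring. Initially, an arbitrary member is marked. Generations are grouped into phases, where phase $s=1,2,\dots$ has $s$ generations.

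> **Algorithm 1: Inherited stochastic population update**
>
> 1. If a phase begins, draw $v$ uniformly from $\{0,\dots,n\}^m$, and draw $\beta\in\{1,2,\dots\}$ with $\Pr(\beta=b)=2^{-b}$.
> 2. If the marked solution $y$ produced an offspring $y'$ in this generation, move the mark to $y'$ with probability $\min\{1,2^{\beta(D_v(y)-D_v(y'))}\}$.
> 3. Let $Q'$ be $Q$ without the marked solution, and delete from $Q'$ as usual.

Step 2 is a Metropolis step for a random scalarization, as used in multi-objective simulated annealing [23]. The rule does not depend on $\varepsilon$, on $k$ or on the neighborhoods.

### 2.5 Some Lemmas Used in the Proofs

The first lemma is the standard survival argument [5, 25].

**Lemma 1.** Under each of the three updates, every solution in $Q$ is weakly dominated by a member of the next population.

**Proof.** It suffices to show that every objective vector of $R_1$ survives.

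For SMS-EMOA, this is clear if there is a second front. Otherwise $|R_1|=|Q'|>A$, so two members share a vector and have contribution zero. A member with a unique vector has positive contribution and is kept.

For NSGA-II, at least $\lfloor\mu/2\rfloor\ge4A$ members of $Q'$ survive. Since $m=2$, equal vectors are consecutive in both sortings of $R_1$. Hence each vector has between one and four representatives with positive crowding distance, and all of these survive. $\square$

**Lemma 2.** Let $w=(v-f(x))^+$ and $D=\|w\|>0$. Let $x^1,\dots,x^B$ be strings, and put $d_b=f(x^b)-f(x)$. Suppose that
$$\Big\langle w,\sum_b d_b\Big\rangle\ge \frac{D^2}2\qquad\text{and}\qquad \|d_b\|^2\le \frac{D^2}{2B}\ \text{ for all } b.$$
Then $D_v(x^b)\le(1-\frac1{4B})D$ for some $b$.

**Proof.** Choose $b$ with $\langle w,d_b\rangle\ge D^2/(2B)$. Since $(v-f(x^b))^+\le(w-d_b)^+$,
$$D_v(x^b)^2\le\|w-d_b\|^2\le D^2-\frac{D^2}{B}+\frac{D^2}{2B}\le\Big(1-\frac1{4B}\Big)^2D^2.\qquad\square$$

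The next lemma uses the planting method [2]. For $0<\theta\le1/(2\sqrt m)$, a *$\theta$-planted instance* is generated as follows. Draw a string $x^\circ$ uniformly. Each of the $mn$ entries used by $x^\circ$ takes the value $u$ with probability $(1+\theta(2u-1))/(q+1)$. All other entries are uniform, and all entries are independent given $x^\circ$.

A planted entry has mean $1/2+2\theta\operatorname{Var}(U)$, where $U$ is a uniform entry. This mean lies in $[1/2+\theta/6,\ 1/2+\theta/2]$.

**Lemma 3.** Let $k\ge3\log n$. The total variation distance between a $\theta$-planted instance and a random instance is $o(1)$. In particular, with probability $1-o(1)$, a random instance has a string whose objectives are all at least $(1/2+\frac1{13\sqrt m})n$.

**Proof.** Let $\mathcal L$ be the likelihood ratio of the planted law to the random law. Take two independent uniform strings, and let $Y$ count the indices $i$ for which they agree on $N_i$. Since $(1+\theta^2)^m\le3/2$, expanding the square gives $\mathbb E\mathcal L^2\le\mathbb E(3/2)^Y$.

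As $i\in N_i$, the number $Y$ is at most the total length of the maximal arcs of agreement that have length at least $k$. Summing over all families of disjoint arcs gives
$$\mathbb E(3/2)^Y\le(3/4)^n+\prod_{t\ge k}\big(1+(3/4)^t\big)^n\le(3/4)^n+e^{4n(3/4)^k}=1+o(1).$$
Since $\mathbb E\mathcal L=1$, we obtain $\mathbb E|\mathcal L-1|=o(1)$. For the last claim, take $\theta=1/(2\sqrt m)$ and apply Hoeffding's inequality to $f(x^\circ)$. $\square$

## 3 Running Time Analysis of Deterministic Population Update

In this section we prove three lower bounds. Each assumes $\mu\le2^{\delta\ell}$ or $\mu\le2^{\delta k}$. Since $n\le\mu$, this forces $k\ge(\log n)/\delta$.

### 3.1 Block Neighborhoods

The proof of Theorem 1 distinguishes two kinds of changes to a block. A *long* change flips nearly as many bits as are needed to dominate the current block pattern, or more. Such changes can be charged to offspring that dominate their parents, and these are few. A *short* change is possible only from an unusually good pattern. Such patterns are so rare that short changes form a subcritical branching process.

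**Theorem 1.** Let $r=1$, $\delta=\varepsilon^2/(2m+14)$ and $\mu\le2^{\delta k}$. Run SMS-EMOA or NSGA-II with mutation, the deterministic update and any tie-breaking on a random instance. With probability $1-o(1)$, the initial solutions and the first $n^{\sqrt k}$ offspring have all objectives at most $(1/2+\varepsilon)n$.

Before proving Theorem 1, we bound the activity of the deterministic update. Let $W(P)$ be the number of grid points weakly dominated by the objective vector of some member of $P$. By Lemma 1, the next population has value $W(Q)\ge W(P)$.

Call a generation *calm* if no member of $P$ dominates another at its start and $W$ does not increase in it. Call it *active* otherwise.

**Lemma 4.** Consider the deterministic update with either reproduction scheme, on any instance. The expected number of offspring created in active generations, over the whole infinite run, is at most $\mu^5$. Every offspring that dominates its parent is created in an active generation.

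**Proof.** If $W$ does not increase, every offspring is weakly dominated by a member of $P$. The non-dominated members of $P$ then lie in $R_1$, and the update keeps $\min\{\mu,|R_1|\}$ members of $R_1$.

Thus, while $W$ is constant, the number of non-dominated members never decreases. If this number is below $\mu$, it increases whenever a non-dominated member is copied. Such a copy is made with probability at least $1/(12\mu)$ per generation.

Each value of $W$ therefore accounts for at most $12\mu^2+1$ active generations in expectation. There are at most $\Gamma$ values and at most $\mu$ offspring per generation. The total is at most $13\Gamma\mu^3\le\mu^5$.

Finally, an offspring that dominates a non-dominated member is not weakly dominated by any member, so it increases $W$. $\square$

**Proof of Theorem 1.** For a block $b$ and a pattern $s\in\{0,1\}^k$, let $V(b,s)\in[0,k]^m$ be the contribution of $b$ to $f$. These vectors are independent copies of a vector $V$ with independent coordinates. Put $p(z)=\Pr(V\ge z)$.

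*Step 1: two estimates.* Write $p(z)=\prod_jp_j(z_j)$. We have $\Pr(p_j(V_j)\le t)\le t$ for all $t$, so $\mathbb E\min\{1/p_j(V_j),2^k\}\le1+k\ln2\le k$. By independence,
$$\mathbb E\min\{1/p(V),2^k\}\le k^m.\tag{1}$$

Next, let $z$ be a possible value of $V$ with $z_j<k$ for some $j$. Raising the first non-maximal summand by $1/q$ maps the $k$-tuples with sum $z_j$ to tuples with sum $z_j+1/q$. This map is at most $k$-to-one. Hence $\Pr(V\text{ dominates }z)\ge\Pr(V=z)/k$, and so
$$\Pr(V\text{ dominates }z)\ge \frac{p(z)}{k+1}.\tag{2}$$

*Step 2: depths.* Let $J=\lceil2\sqrt k\rceil$ and $a=2m+8$. The *depth* of $(b,s)$ is the least $h\in\{1,\dots,J+a\}$ such that
$$\binom kh\,p(V(b,s))\ge k^3.$$
It is infinite if no such $h$ exists.

Call the instance *good* if, for every pair $(b,s)$ of finite depth $h$, some pattern $s'$ at Hamming distance $h$ from $s$ has $V(b,s')$ dominating $V(b,s)$. Finite depth implies $p(V(b,s))>2^{-k}$, so $V(b,s)\ne(k,\dots,k)$. By (2) and a union bound, the instance fails to be good with probability at most $n2^ke^{-k^3/(k+1)}$.

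Stop the run after $n^{\sqrt k}$ offspring, or just before a mutation flips at least $J$ bits in one block. The second event occurs with probability at most
$$n^{\sqrt k}\cdot n\cdot(k/n)^J\le n^{1-\sqrt k/2}=o(1).$$

Suppose a mutation flips $i$ bits, $1\le i<J$, in a block whose pattern in the parent has depth $h$. Call this change *long* if $i\ge h-a$, and *short* otherwise. We count changes whether or not the offspring survives.

*Step 3: long changes.* Fix a good instance, a parent, and a block of finite depth $h$. The probability of a long change in this block is at most $k^Jn^{a-h}$. With probability at least $n^{-h}/4$, the mutation produces a dominating pattern in this block and changes nothing else. In that case the offspring dominates its parent.

The latter events are disjoint for different blocks. Hence the expected number of long changes in one mutation is at most $4k^Jn^a$ times the probability that the offspring dominates its parent. By Lemma 4, the expected total number of long changes on a good instance is at most $4k^Jn^a\mu^5$.

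*Step 4: short changes.* Suppose a change of $i$ bits from a pattern of value $z$ is short. Then $\binom k{i+a}p(z)<k^3$. Also $\binom k{i+a}\ge(\sqrt k/3)^a\binom ki$ for large $k$. So the number of patterns reachable from this pattern by one short change is at most
$$c(z)=Jk^3(3/\sqrt k)^a\min\{1/p(z),2^k\}.$$
By (1), $\mathbb Ec(V)\le3^aJ/k\le1/2$ for large $k$.

*Step 5: counting patterns.* Reveal $V(b,s)$ when the pair $(b,s)$ first occurs in an evaluated string. Let $V^{(1)},\dots,V^{(Z)}$ be the values revealed before the run stops. Whether a further pair is revealed, and which one, depends only on earlier values and on the random choices of the algorithm. Each new value is therefore a fresh copy of $V$, and Wald's identity applies.

Let $Y$ count the pairs first revealed by a long change. Since always $Y\le n2^k$, Steps 2 and 3 give $\mathbb EY\le4k^Jn^a\mu^5+o(1)$. Every other revealed pair is initial, or arises by a short change from a pair revealed earlier. Thus
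$$Z\le\mu n+Y+\sum_{t=1}^Zc(V^{(t)}).$$
Taking expectations gives $\mathbb EZ\le\mu n+\mathbb EY+\mathbb EZ/2$. Since $\delta=\varepsilon^2/(a+6)$,
$$\mathbb EZ\le2(\mu n+\mathbb EY)\le2^{(a+5)\delta k+o(k)}\le2^{\varepsilon^2k}.$$

By Hoeffding's inequality and Wald's identity again, the expected number of revealed values with a coordinate above $(1/2+\varepsilon)k$ is at most $2^{\varepsilon^2k}me^{-2\varepsilon^2k}=o(1)$. If there is no such value, every evaluated string has all objectives at most $(1/2+\varepsilon)n$. $\square$

### 3.2 Overlapping Blocks, Crossover and Immigrants

For $r\ge2$, the problem is no longer separable. If incumbents win ties, however, new strings enter the population only in active generations, and we can count the revealed patterns directly. Immigrants need separate treatment, because over time they use every table entry. We show that, after a polynomial initial period, they are all dominated and can be discarded unread in calm generations.

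**Theorem 2.** For every fixed $r$, there is a constant $\delta>0$ such that the following holds if $\mu\le2^{\delta\ell}$. Run SMS-EMOA or NSGA-II on a random instance, with either reproduction scheme and the deterministic update in which incumbents win ties. With probability $1-o(1)$, all solutions generated in the first $n^{\delta k}$ generations have all objectives at most $(1/2+\varepsilon)n$.

Before proving Theorem 2, we show that the population soon gains a small lead over random strings.

**Lemma 5.** In the setting of Theorem 2 with $\delta\le1$, the following holds with probability $1-o(1)$. From generation $\mu^6$ on, the population contains a solution whose objectives are all at least $n/2+n/(2k)$.

**Proof.** Let $S_b(x)\in[0,k]^m$ be the total contribution of the $k$ indices whose neighborhoods contain block $b$. Then $\sum_bS_b(x)=rf(x)$.

The $\binom\ell2$ strings obtained from $x$ by flipping two bits of $b$ have independent values of $S_b$. By the Berry–Esseen theorem, each has all coordinates at least $k/2+1$ with probability at least $3^{-m}$. Moreover, $S_b$ depends on fewer than $2k$ bits. So, except with probability
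$$n2^{2k}\exp\Big(-3^{-m}\binom\ell2\Big)=o(1),$$
every $x$ and $b$ admit a two-bit change $x^b$ with all coordinates of $S_b(x^b)$ at least $k/2+1$. Assume this.

Let $v$ have all coordinates equal to $n/2+n/k$, and suppose $D=D_v(x)>n/(2k)$. The differences $d_b=f(x^b)-f(x)$ satisfy
$$\sum_bd_b\ge r(v-f(x))\qquad\text{and}\qquad\|d_b\|^2\le mk^2.$$
With $B=n/\ell$, both conditions of Lemma 2 hold, because $n\ge8mrk^3$. Hence some two-bit mutation of $x$ decreases $D_v$.

By Lemma 1, $\min_{x\in P}D_v(x)$ never increases. While it exceeds $n/(2k)$, it decreases with probability at least $1/(12\mu n^2)$ per generation. It takes at most $\Gamma$ values, so it falls to $n/(2k)$ or below within $12\Gamma\mu n^2\le\mu^5$ expected generations. Markov's inequality completes the proof. $\square$

**Proof of Theorem 2.** Choose $\eta\in(0,1/2)$ with $H(\eta)\le\varepsilon^2/(2r)$, and let $\delta=\min\{\eta/4,\varepsilon^2/14\}$. The period considered has at most $n^{\eta k/2}$ offspring. With probability $1-o(1)$, the conclusion of Lemma 5 and the following three statements hold.

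1. No mutation in the period flips more than $\eta k$ bits of one neighborhood. The failure probability is at most $n^{\eta k/2}\cdot n2^kn^{-\eta k}$.
2. Every immigrant in the period has all objectives below $n/2+n/(2k)$. By Hoeffding's inequality, the failure probability is at most $n^{\eta k/2}me^{-n/(2k^2)}$.
3. At most $\mu^6$ offspring are created in active generations. This follows from Lemma 4 and Markov's inequality.

For a block $b$ and a pattern $s$ on its neighborhood, let $V(b,s)\in[0,\ell]^m$ be the contribution of the $\ell$ indices in $b$. These vectors are independent.

We simulate the algorithm, revealing these values only when they are needed to evaluate a string, with one exception. Consider a generation after generation $\mu^6$ that starts with no dominated member, and in which all non-immigrant offspring are weakly dominated by members. In such a generation, the simulation discards the immigrants without evaluating them.

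On the event above, these immigrants are dominated by a member, and $P\subseteq R_1$. The real algorithm therefore deletes them too, and they do not affect $R_1$. So the simulation agrees with the real run. It evaluates immigrants only in the first $\mu^6$ generations and in active generations, hence at most $2\mu^7$ of them.

Since incumbents win ties, no new string enters the population in a calm generation. At most $2\mu^6$ different strings therefore ever belong to it. On a given neighborhood, the mutants of one string show at most $2^{H(\eta)k}$ patterns. The crossovers of an ordered pair of strings show at most $k+1$ patterns. The number of values revealed for each block is thus at most
$$2\mu^62^{H(\eta)k}+4\mu^{12}(k+1)+2\mu^7\le2^{\varepsilon^2\ell}.$$

In the simulation, each newly revealed value is independent of everything seen before. Consider the first $2^{\varepsilon^2\ell}$ values revealed for each block. The probability that any of them has a coordinate above $(1/2+\varepsilon)\ell$ is at most $nm2^{\varepsilon^2\ell}e^{-2\varepsilon^2\ell}=o(1)$.

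This proves the claim for all evaluated strings. Statement 2 proves it for the discarded immigrants. $\square$

### 3.3 All Neighborhoods from a Worst-Case Start

The next theorem includes the adjacent model. It shows that almost every instance has a trap close to the random level. This trap also holds the uniform stochastic update if mutation is the only operator.

**Theorem 3.** There is a constant $\delta>0$ such that the following holds for all $r,\ell$ with $\mu\le2^{\delta k}$. With probability $1-o(1)$, a random instance has a string $x^\circ$, with all objectives at most $(1/2+\varepsilon)n$, that is a trap in the following sense. Started from $\mu$ copies of $x^\circ$, SMS-EMOA and NSGA-II generate only solutions weakly dominated by $x^\circ$ for $n^{\delta k}$ generations, with probability $1-o(1)$. This holds with any tie-breaking for

(a) the deterministic update with either reproduction scheme, and

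(b) the uniform stochastic update with mutation.

**Proof.** Let $\theta=\min\{\varepsilon,1/(2\sqrt m)\}$. Choose $\eta\in(0,1)$ with $4H(\eta/4)\le\theta^2/144$, and let $\delta=\min\{\eta/8,\theta^2/500\}$. Put $T=n^{\delta k}$.

Consider a $\theta$-planted instance. Call $y$ *near* if it differs from $x^\circ$ in at most $\eta k$ of any $4k$ consecutive positions.

Let $I$ be an arc of between $k$ and $2k$ indices. Its neighborhoods lie within $4k$ consecutive positions. Fix an objective. By Hoeffding's inequality, each of the following fails with probability at most $e^{-\theta^2k/72}$.

- The entries used by $x^\circ$ on $I$ have average above $1/2+\theta/12$.
- For a given $y$ that differs from $x^\circ$ on every $N_i$ with $i\in I$, the entries used by $y$ on $I$ have average below $1/2+\theta/12$.

For near $y$, there are $O(nk2^{4kH(\eta/4)})$ such statements, so all of them hold with probability $1-o(1)$.

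The indices $i$ with $y_{N_i}\ne x^\circ_{N_i}$ form a union of arcs of length at least $k$. This set can be partitioned into arcs of length between $k$ and $2k$. Hence $x^\circ$ dominates every near $y\ne x^\circ$. With probability $1-o(1)$, its objectives also lie between $(1/2+\theta/12)n$ and $(1/2+\theta)n$.

By Lemma 3, a random instance has such a string with probability $1-o(1)$. By the inequalities of Hoeffding and Markov, we may also assume that it dominates all but an $e^{-\Omega(n)}$ fraction of all strings. Fix such an instance.

Starting from $x^\circ$, any $t$ given mutations can lead to a string that is not near only if they together flip more than $\eta k$ of some $4k$ consecutive positions. This has probability at most
$$\phi(t)=n2^{4k}(t/n)^{\eta k}.$$
For $\tau=\lceil\sqrt n\rceil$, we have $\mu T\phi(\tau+1)=o(1)$ and $\mu Te^{-\Omega(\tau)}=o(1)$.

*(a)* While the population consists of copies of $x^\circ$, crossover creates copies. With probability $1-o(1)$, all mutants are near and all immigrants are dominated by $x^\circ$. Dominated offspring are deleted, so the population never changes.

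*(b)* Call a solution *deviant* if it is not a copy of $x^\circ$. Consider the run until the first offspring that is not near. Up to that time, every deviant is dominated by $x^\circ$.

For SMS-EMOA, let $X$ be the number of deviant members. While $X\le\mu/4$, the set $Q'$ contains a copy of $x^\circ$. So a deviant is deleted whenever $Q'$ contains one. Hence $X$ increases with probability at most $0.6^{X+1}$. If $X\ge1$, it decreases with probability at least $\frac34\cdot\frac14\cdot0.4$.

Thus $X$ is dominated by a birth–death chain that does not depend on $n$ and has uniformly negative drift outside a finite set. The lengths of its excursions from zero have exponential tails. With probability $1-o(1)$, all excursions last less than $\tau$ generations, which also ensures $X\le\mu/4$. Every offspring then arises from $x^\circ$ through mutations of the last $\tau+1$ generations. All offspring are therefore near, except with probability $T\phi(\tau+1)$.

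For NSGA-II, suppose that $P$ has at least $0.6\mu$ copies of $x^\circ$. By Chernoff bounds, except with probability $e^{-\Omega(\mu)}$, there are at least $0.81\mu$ copies in $Q$. Of these, at least $0.59\mu$ are in $Q'$ and at least $0.19\mu$ are exempt. All $\lfloor\mu/2\rfloor$ winners of the competition are then copies, and the next population again has at least $0.6\mu$ copies.

So, with probability $1-o(1)$, deviants survive only by exemption throughout the period. A given solution is exempt with probability at most $0.3$, independently of the past and of the mutations.

Trace the first offspring that is not near back to its last ancestor equal to $x^\circ$. This gives a line over some number $t$ of generations, moving in each generation from a solution to itself or to its offspring. The line is exempt in its first $t-1$ generations. There are at most $\mu T2^t$ lines of length $t$. The probability that such a line exists is at most
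$$\sum_{t\ge1}\mu T\,2^t\,0.3^{t-1}\min\{1,\phi(t)\}=O\big(\mu T(\phi(\tau)+0.6^\tau)\big)=o(1).\qquad\square$$

## 4 Running Time Analysis of Stochastic Population Update

In this section, the tables, the initial population and the tie-breaking are arbitrary. Both upper bounds rest on one structural fact: a solution far below an attainable objective vector can be improved by rewriting one short interval.

Let
$$L=\lceil24\sqrt m\,k/\varepsilon\rceil+\lceil\log(4n)\rceil.$$
Divide the positions $1,\dots,n$ into $B=\lceil n/L\rceil\le2n/L$ intervals, each of length between $k$ and $L$.

A *target* is a vector $v=\lfloor f(x^*)\rfloor$ for some string $x^*$, with rounding taken componentwise. There are at most $(n+1)^m$ targets. A population *covers* $v$ if it contains some $x$ with $D_v(x)\le\varepsilon n/2$. By Lemma 1, a covered target stays covered. A population that covers all targets is an $\varepsilon$-approximation.

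**Lemma 6.** Let $v$ be a target and $D_v(x)>\varepsilon n/2$. There is a string $\sigma(x)$ that differs from $x$ only inside one interval and satisfies
$$D_v(\sigma(x))\le D_v(x)-\varepsilon L/16.$$

**Proof.** Take $x^*$ with $v\le f(x^*)$, and put $D=D_v(x)$. Let $x^b$ agree with $x^*$ on interval $b$ and with $x$ elsewhere, and put $d_b=f(x^b)-f(x)$. An interval meets at most $L+2k\le2L$ neighborhoods. Hence $\|d_b\|^2\le4mL^2\le D^2/(2B)$ for large $n$.

A table whose neighborhood lies within one interval contributes equally to $\sum_bd_b$ and to $f(x^*)-f(x)$. At most $Bk$ neighborhoods cross an interval boundary, and each meets two intervals. The two vectors therefore differ by at most $3Bk$ in each coordinate. In norm, they differ by at most $3\sqrt mBk\le\varepsilon n/4\le D/2$.

For $w=(v-f(x))^+$, this gives
$$\Big\langle w,\sum_bd_b\Big\rangle\ge\langle w,v-f(x)\rangle-\frac{D^2}2=\frac{D^2}2.$$
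By Lemma 2, some $x^b$ decreases $D_v$ by at least $D/(4B)\ge\varepsilon L/16$. $\square$

### 4.1 The Uniform Stochastic Update

We use the "lucky way" argument [8], as in [5]. An immigrant supplies the required interval, and two crossovers insert it into a good solution. The effect resembles crossover with a random string [13]. The stochastic update lets the two intermediate solutions survive, however poor they are.

**Theorem 4.** On every instance of Definition 2 and from every initial population, SMS-EMOA and NSGA-II with mixed reproduction and the uniform stochastic update find an $\varepsilon$-approximation in
$$O\big(\mu^4n^{m+4}2^{24\sqrt m\,k/\varepsilon}\big)$$
expected generations.

**Proof.** The exempt set is a uniform subset containing at least a quarter of $Q$. Any two given members of $Q$ are therefore both exempt with probability at least $1/20$.

Fix an uncovered target $v$. Let $x\in P$ minimize $D_v$, and let $[i,j]$ be the interval on which $\sigma(x)$ differs from $x$. Consider the following stage of three generations.

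1. An immigrant $y$ agrees with $\sigma(x)$ on $[i,j]$, and both $x$ and $y$ are exempt.
2. Crossover of $y$ with mate $x$ and cut $j$ creates $y'$, and both $x$ and $y'$ are exempt.
3. Crossover of $x$ with mate $y'$ and cut $i-1$ creates $\sigma(x)$.

A suitable immigrant appears with probability at least $2^{-L}/3$. Each prescribed crossover occurs with probability at least $1/(3\mu^2(n+1))$. The stage thus succeeds with probability $\Omega(2^{-L}\mu^{-4}n^{-2})$.

By Lemmas 1 and 6, $\min_{x\in P}D_v(x)$ never increases, and a successful stage decreases it by at least $\varepsilon L/16\ge\sqrt m$. It is initially at most $\sqrt m\,n$, so $n$ successful stages suffice to cover $v$. Summing over the targets and using $2^L=O(n2^{24\sqrt m\,k/\varepsilon})$ proves the theorem. $\square$

### 4.2 The Inherited Stochastic Update

Theorem 4 uses the order of the bits, through one-point crossover. We now show that a change to the population update alone suffices.

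The marked solution can move from $x$ to $\sigma(x)$ one bit at a time, with a temporary loss of only $O(L)$. The obstacle is that other bits keep changing in the meantime. We handle this with canonical paths [12], which were used similarly for graphs of small cutwidth in [3]. We need paths only from $x$ to $\sigma(x)$, and no bound on the mixing time.

**Theorem 5.** On every instance of Definition 2 and from every initial population, SMS-EMOA and NSGA-II with mutation and the inherited stochastic update find an $\varepsilon$-approximation in
$$\mu^2\,2^{O((k+\log n)/\varepsilon^2)}$$
expected generations. The implicit constant depends only on $m$. The bound also holds if the bit positions are permuted in an unknown way.

Before proving Theorem 5, we analyze a single phase.

**Lemma 7.** Suppose a phase uses a target $v$ and $\beta=\lceil32/\varepsilon\rceil$. Put
$$\Lambda=16n\mu L\,2^{(1+2\beta\sqrt m)L},\qquad t_0=\lceil\Lambda n(1+\beta\sqrt m)\rceil.$$
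If the phase has at least $t_0$ generations, then $v$ is covered at its end with probability at least $1/2$, whatever the state at its start.

**Proof.** During the phase, the marked string is a Markov chain. Its kernel $\mathsf K$ is reversible with respect to the weights $\pi(x)=2^{-\beta D_v(x)}$, and $\mathsf K(x,x)\ge1/4$. For Hamming neighbors $z,z'$,
$$\pi(z)\mathsf K(z,z')\ge\frac{\min\{\pi(z),\pi(z')\}}{4n\mu}.\tag{3}$$

Let $G=\{x:D_v(x)\le\varepsilon n/2\}$. For a function $\varphi$ that vanishes on $G$, write
$$\|\varphi\|_\pi^2=\sum_x\pi(x)\varphi(x)^2,\qquad \mathcal E(\varphi)=\sum_{\{z,z'\}}\pi(z)\mathsf K(z,z')(\varphi(z)-\varphi(z'))^2.$$
We claim that $\|\varphi\|_\pi^2\le\Lambda\,\mathcal E(\varphi)$.

By Lemma 6, $\pi(x)\le2^{-2L}\pi(\sigma(x))$ for $x\notin G$. Each string has at most $n2^L$ preimages under $\sigma$, and $2^L\ge4n$. Hence
$$\sum_{x\notin G}\pi(x)\varphi(\sigma(x))^2\le\tfrac14\|\varphi\|_\pi^2.$$
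Now use $\varphi(x)^2\le2(\varphi(x)-\varphi(\sigma(x)))^2+2\varphi(\sigma(x))^2$, sum with weights $\pi(x)$, and rearrange. This gives
$$\|\varphi\|_\pi^2\le4\sum_{x\notin G}\pi(x)\big(\varphi(x)-\varphi(\sigma(x))\big)^2.\tag{4}$$

Join $x$ to $\sigma(x)$ by flipping the differing bits from left to right. This path has at most $L$ edges. Every string $z$ on it differs from $x$ only in one interval. Thus $\|f(z)-f(x)\|\le2\sqrt mL$, and so $\pi(x)\le2^{2\beta\sqrt mL}\pi(z)$.

An edge determines the interval and all bits of $x$ outside it, so it lies on at most $2^L$ paths. Apply the Cauchy–Schwarz inequality along each path in (4), and then apply (3). We obtain
$$\|\varphi\|_\pi^2\le4\cdot L\cdot2^L\cdot2^{2\beta\sqrt mL}\cdot4n\mu\;\mathcal E(\varphi)=\Lambda\,\mathcal E(\varphi).$$

Let $\mathsf K_0$ be the restriction of $\mathsf K$ to the complement of $G$. It is self-adjoint with respect to $\pi$, and $\mathcal E(\varphi)=\langle\varphi,(I-\mathsf K_0)\varphi\rangle_\pi$. Its eigenvalues are thus at most $1-1/\Lambda$. They are at least $-1/2$, because $\mathsf K(x,x)\ge1/4$.

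Since $2^{-\beta\sqrt mn}\le\pi\le1$, the probability of avoiding $G$ for $t_0$ generations from any $x\notin G$ is
$$(\mathsf K_0^{t_0}\mathbf 1)(x)\le\frac{\|\mathsf K_0^{t_0}\mathbf 1\|_\pi}{\sqrt{\pi(x)}}\le e^{-t_0/\Lambda}\,2^{n(1+\beta\sqrt m)/2}\le\frac12.$$
The marked solution always survives, so $v$ is covered once the chain enters $G$. $\square$

**Proof of Theorem 5.** Let $\beta$ and $t_0$ be as in Lemma 7. From phase $t_0$ on, as long as an uncovered target exists, each phase covers a new target with probability at least $2^{-\beta-1}(n+1)^{-m}$.

The number $S$ of phases needed is therefore stochastically dominated by $t_0$ plus a sum of $(n+1)^m$ independent geometric variables with this success probability. These phases contain at most $S^2$ generations, and
$$\mathbb ES^2=O\big(t_0^2+4^\beta(n+1)^{4m}\big)=\mu^22^{O(L/\varepsilon)}.$$
This is the stated bound. Neither mutation nor the marking rule refers to the order of the bits, so the proof also applies after any permutation of the positions. $\square$

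### 4.3 Comparison of the Updates

Combining Sections 3 and 4 gives the separation on typical instances.

**Corollary 1.** Fix $m$, $q$, $r$ and $\varepsilon<1/(26\sqrt m)$, with $m=2$ for NSGA-II. Let $8A\le\mu\le n^{b}$ for a constant $b$. There is a constant $C$ such that the following holds whenever $C\log n\le\ell=O(\log n)$. On a $1-o(1)$ fraction of all instances, SMS-EMOA and NSGA-II with random initialization behave as follows.

1. Let $r=1$ and use mutation. With probability $1-o(1)$, the deterministic update needs $n^{\Omega(\sqrt{\log n})}$ evaluations to find an $\varepsilon$-approximation. The inherited stochastic update needs $n^{O(1)}$ evaluations in expectation.
2. Use mixed reproduction and let incumbents win ties. With probability $1-o(1)$, the deterministic update needs $n^{\Omega(\log n)}$ evaluations. The uniform stochastic update of [5] needs $n^{O(1)}$ evaluations in expectation.

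**Proof.** By Lemma 3, on almost every instance, an $\varepsilon$-approximation contains a solution whose objectives all exceed $(1/2+\varepsilon)n$. Take $C=\max\{3,b/\delta\}$, where $\delta$ is the smaller of the constants in Theorems 1 and 2. These theorems give the lower bounds jointly over the instance and the run. Markov's inequality turns them into statements about almost every instance. Theorems 5 and 4 give the upper bounds. $\square$

In each comparison, the population size, the reproduction operators and the ranking criteria are identical. The lower bounds cover every solution generated, so an external archive would not help the deterministic update.

The reason for the gap is visible in Lemma 4. Under the deterministic update, a new opportunity to explore through dominated solutions arises only when the front improves, and the front can improve only polynomially often. A stochastic update offers such opportunities indefinitely, while still keeping every non-dominated objective vector.

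## 5 Conclusion

We have shown that stochastic population update helps on almost all MNK-landscapes with sufficiently large logarithmic blocks. Under the conditions of Corollary 1, the deterministic update leaves SMS-EMOA and NSGA-II near the quality of random strings for superpolynomial time. A stochastic update makes the same algorithms polynomial-time additive approximation schemes for the whole Pareto front.

The results have limits. They are asymptotic, the polynomial exponents are large, and we report no experiments. The lower bounds need epistasis at least logarithmic in $\mu$, so they do not cover constant $K$. Theorem 2 assumes that incumbents win ties.

For the adjacent model, we prove a lower bound only from a worst-case start. Counting revealed entries cannot settle the random start there, because a left-to-right greedy procedure gains $\Omega(n)$ while reading only two entries of each table. Whether deterministic MOEAs also stay near the random level in that case remains open.

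## References

[1] H. Aguirre and K. Tanaka. Insights on properties of multiobjective MNK-landscapes. *CEC*, 2004.

[2] D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.

[3] N. Berger, C. Kenyon, E. Mossel and Y. Peres. Glauber dynamics on trees and hyperbolic graphs. *Probability Theory and Related Fields*, 2005.

[4] N. Beume, B. Naujoks and M. Emmerich. SMS-EMOA: Multiobjective selection based on dominated hypervolume. *European Journal of Operational Research*, 2007.

[5] C. Bian, Y. Zhou, M. Li and C. Qian. Stochastic population update can provably be helpful in multi-objective evolutionary algorithms. arXiv:2306.02611.

[6] D.-C. Dang, A. Eremeev and P. K. Lehre. Non-elitist evolutionary algorithms excel in fitness landscapes with sparse deceptive regions and dense valleys. *GECCO*, 2021.

[7] K. Deb, A. Pratap, S. Agarwal and T. Meyarivan. A fast and elitist multiobjective genetic algorithm: NSGA-II. *IEEE Transactions on Evolutionary Computation*, 2002.

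[8] B. Doerr. Exponential upper bounds for the runtime of randomized search heuristics. *Theoretical Computer Science*, 2021.

[9] O. Giel. Expected runtimes of a simple multi-objective evolutionary algorithm. *CEC*, 2003.

[10] J. J. Grefenstette. Genetic algorithms for changing environments. *PPSN*, 1992.

[11] S. Hwang, B. Schmiegelt, L. Ferretti and J. Krug. Universality classes of interaction structures for NK fitness landscapes. arXiv:1708.06556.

[12] M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM Journal on Computing*, 1989.

[13] T. Jones. Crossover, macromutation, and population-based search. *ICGA*, 1995.

[14] J. Jorritsma, J. Lengler and D. Sudholt. Comma selection outperforms plus selection on OneMax with randomly planted optima. *GECCO*, 2023.

[15] S. A. Kauffman. *The Origins of Order*. Oxford University Press, 1993.

[16] M. Li, X. Han and X. Chu. MOEAs are stuck in a different area at a time. *GECCO*, 2023.

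[17] M. Li, W. Zheng and B. Doerr. Scalable speed-ups for the SMS-EMOA from a simple aging strategy. arXiv:2505.01647.

[18] Z. Liang, M. Li and P. K. Lehre. Non-elitist evolutionary multi-objective optimisation: Proof-of-principle results. arXiv:2305.16870.

[19] A. Opris. A first runtime analysis of NSGA-III on a many-objective multimodal problem: Provable exponential speedup via stochastic population update. *IJCAI*, 2025.

[20] M. Pelikan, K. Sastry, D. E. Goldberg, M. V. Butz and M. Hauschild. Performance of evolutionary algorithms on NK landscapes with nearest neighbor interactions and tunable overlap. *GECCO*, 2009.

[21] A. S. Perelson and C. A. Macken. Protein evolution on partially correlated landscapes. *PNAS*, 1995.

[22] S. Ren, Z. Liang, M. Li and C. Qian. A theoretical perspective on why stochastic population update needs an archive in evolutionary multi-objective optimization. arXiv:2501.16735.

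[23] P. Serafini. Simulated annealing for multi objective optimization problems. In *Multiple Criteria Decision Making*, Springer, 1994.

[24] A. H. Wright, R. K. Thompson and J. Zhang. The computational complexity of N-K fitness functions. *IEEE Transactions on Evolutionary Computation*, 2000.

[25] W. Zheng and B. Doerr. Runtime analysis of the SMS-EMOA for many-objective optimization. arXiv:2312.10290.

[26] W. Zheng and B. Doerr. Runtime analysis for the NSGA-II: Proving, quantifying, and explaining the inefficiency for many objectives. arXiv:2211.13084.

[27] W. Zheng, M. Li, R. Deng and B. Doerr. How to use the Metropolis algorithm for multi-objective optimization? *AAAI*, 2024.
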